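# How many averages does efficient estimation need? Sharp bounds for perturbations of the independence copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longla and Hamadou (2023) estimate the parameter of a Markov chain with uniform marginal and copula density $1+\lambda\varphi(u)\varphi(v)$ by one average over consecutive pairs. We study the best asymptotic efficiency that a differentiable function of $m$ such averages can guarantee over the parameter range. The averaged functions are arbitrary square integrable functions, fixed in advance. For one-term sine and sine-cosine copulas, no positive efficiency can be guaranteed on the whole range. If the parameter stays at distance $\delta$ from the ends and $L=\log(1/\delta)\to\infty$, the optimum is equivalent to $[\pi/((2\sqrt6-1)L)]^{1/r}$ for $m=2r-1$, and to $[\log L/(rL)]^{1/r}$ for $m=2r$. A fixed efficiency $\varepsilon\in(0,1)$ takes asymptotically $2\log L/\log(1/\varepsilon)$ averages. For the Farlie-Gumbel-Morgenstern family, the smallest worst-case loss of efficiency has exact order $\exp(-\pi\sqrt{2m})$. We find the exact order for every one-term Legendre copula.

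## 1 Introduction

Longla (2023) built copulas by adding terms $\lambda_k\varphi_k(u)\varphi_k(v)$ to the density of the independence copula, where the $\varphi_k$ are orthonormal. Longla and Hamadou (2023) studied the Markov chains that these copulas generate. They proved central limit theorems for the maximum likelihood estimator (MLE) and for the averages $\hat\lambda_k=n^{-1}\sum\varphi_k(U_{i-1})\varphi_k(U_i)$. They recommend the averages, which are explicit, are fast to compute, and competed well with the MLE in their simulations.

We ask how far this kind of estimator can be improved. One may average a better function, or average $m$ functions and combine the results. The estimator is then still computed in one pass, from $m$ running sums. Our bounds hold for every choice of the $m$ functions, and we construct functions that attain them.

For a given list of functions the theory is classical. Kagan (1976) defined the Fisher information contained in a finite-dimensional space, and Hansen (1982) found the optimal weighting of moment conditions. Carrasco and Florens (2014) showed that full efficiency amounts to the score lying in the closed span of the moments. Finitely many averages are efficient in exponential families of Markov chains (Hayashi and Watanabe (2016)). Huggins et al. (2017) use polynomial averages as approximately sufficient statistics. Efficient likelihood methods for copula-based chains are given by Chen et al. (2009). We know of no earlier bound for these copulas that covers all choices of $m$ functions. Our criterion is maximin efficiency, in the spirit of Gastwirth (1966).

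For Legendre copulas we borrow from approximation theory. The exponent that we obtain is familiar from rational approximation of power singularities (Newman (1964), Stahl (2003)) and of Stieltjes transforms (Pekarskii (1995)). Our construction uses the nodes of Ganelius (1976), as do the interpolation formulas of Ushima et al. (2018). The matching bound counts dimensions with Gaussian wave packets. We take that idea from the Berezin-Lieb method, as used by Laptev et al. (2016). Trigonometric copulas need a different argument, because their Fisher information is unbounded.

### 1.1 Definitions and comments

Let $\varphi$ be continuous on $[0,1]$, with $\int\varphi=0$ and $\int\varphi^2=1$. Put $Y(u,v)=\varphi(u)\varphi(v)$. The function
$$c_\lambda=1+\lambda Y$$
is a copula density for $\lambda_-\le\lambda\le\lambda_+$, where $\lambda_-=-1/\max Y$ and $\lambda_+=-1/\min Y$. Both ends lie in $(-1,1)$, because $\max\varphi^2>1$ and $\int(\max\varphi-\varphi)(\varphi-\min\varphi)>0$. Write $\Lambda^\circ=(\lambda_-,\lambda_+)$.

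We observe a stationary Markov chain $U_0,\dots,U_n$ with uniform marginal and transition density $c_\lambda$. The score and the information of one transition are
$$s_\lambda=Y/c_\lambda,\qquad I(\lambda)=\iint Y^2/c_\lambda .$$
On $\Lambda^\circ$ the MLE has asymptotic variance $1/I(\lambda)$ (Billingsley (1961)). For $f\in L^2([0,1]^2)$, set
$$\bar f=\frac1n\sum_{i=1}^nf(U_{i-1},U_i),\qquad D(f)=\iint fY,\qquad \sigma_\lambda^2(f)=\lim_{n\to\infty} n\operatorname{Var}_\lambda\bar f .$$
Thus $\mathbb E_\lambda f=\iint f+\lambda D(f)$.

An **$m$-moment estimator** on an interval $\Lambda\subset\Lambda^\circ$ is a statistic $\psi(\bar f_1,\dots,\bar f_m)$ with the following property. For each $\lambda\in\Lambda$, the function $\psi$ is differentiable at $(\mathbb E_\lambda f_j)_{j\le m}$ and equals $\lambda$ there. The functions $\psi$ and $f_j\in L^2$ may depend on $\Lambda$, but not on $n$ or on the data.

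The chain is uniformly ergodic. By the delta method, such an estimator is asymptotically normal with variance $\sigma^2_\lambda(f)$, where $f=\sum_j(\partial_j\psi) f_j$ satisfies $D(f)=1$. Its **efficiency** at $\lambda$ is $1/(I(\lambda)\sigma_\lambda^2(f))$. We study
$$\mathcal E_m(\Lambda)=\sup_{m\text{-moment estimators}}\ \inf_{\lambda\in\Lambda}\ (\text{efficiency at }\lambda).$$

The letters $c,C$ denote positive constants that depend only on $\varphi$. We write $a\asymp b$ for $ca\le b\le Ca$, and $a\sim b$ for $a/b\to1$. Unless stated otherwise, norms and inner products refer to Lebesgue measure.

### 1.2 Structure of the paper and main results

Section 2 describes the copula families, and Section 3 states the results. Theorem 3.2 gives exact asymptotics for one-term trigonometric copulas. Theorem 3.3 shows that averaging over longer blocks does not remove the obstruction. Theorem 3.4 gives the exact order of $1-\mathcal E_m(\Lambda^\circ)$ for a class that contains all one-term Legendre copulas. Corollary 3.5 carries the upper bounds on efficiency over to families with several parameters. Section 4 contains concluding remarks, and the proofs are in the appendix.

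## 2 Copula families of interest

Each $c_\lambda$ is a mixture of the extreme densities $c_\pm=c_{\lambda_\pm}$. We use the log-odds $x\in\mathbb R$ of this mixture as a second name for the parameter:
$$c_\lambda=pc_++qc_-,\qquad p=\frac1{1+e^{-x}},\qquad q=1-p. \tag{1}$$
We then write $c_x$, $s_x$, $I(x)$ and so on.

**Sine and sine-cosine copulas.** Call $\varphi$ *trigonometric* if it is $\sqrt2\cos k\pi u$ or $\sqrt2\sin 2k\pi u$ for an integer $k\ge1$. Then $\lambda_\pm=\pm1/2$, and
$$\int_0^1\frac{dv}{a+b\varphi(v)/\sqrt2}=\frac1{\sqrt{a^2-b^2}}\qquad(a>|b|). \tag{2}$$
Hence $1+\lambda^2I(\lambda)=\iint 1/c_\lambda=\frac2\pi\mathbf K(2\lambda)$, where $\mathbf K(z)$ is the complete elliptic integral of the first kind with modulus $z$. Since $\mathbf K(z)\sim-\frac12\log(1-z^2)$ as $|z|\to1$,
$$I(x)\sim\frac4\pi|x|\qquad(|x|\to\infty). \tag{3}$$
Also $I(0)=1$. The function $I$ is even and convex in $\lambda$, so it increases with $|x|$.

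**Legendre copulas.** Here $\varphi(u)=\sqrt{2k+1}\,P_k(2u-1)$, where $P_k$ is the Legendre polynomial. The case $k=1$ is the Farlie-Gumbel-Morgenstern (FGM) family. We use only the following property.

> **(H)** Under Lebesgue measure, $Y$ has a density that is bounded away from zero on compact subsets of $(\min Y,\max Y)$. For some $\beta_+,\beta_->0$ and all small $t>0$, this density is $\asymp t^{\beta_+}$ at $\min Y+t$ and $\asymp t^{\beta_-}$ at $\max Y-t$.

To check (H), recall that $|P_k|$ reaches its maximum on $[-1,1]$ only at $\pm1$, that $P_k'(\pm1)\neq0$, and that the zeros of $P_k'$ are simple. So the density $d$ of $\varphi(U_0)$ is bounded away from zero on its range, and is $\asymp1$ near the top. At distance $t$ from the bottom it is $\asymp1$ for odd $k$, and $\asymp t^{-1/2}$ for even $k$. The density of $Y$ at $y$ is $\int d(z)d(y/z)\,dz/|z|$. This gives (H) with
$$(\beta_+,\beta_-)=(1,1)\ \text{ for odd }k,\qquad(\beta_+,\beta_-)=(\tfrac12,1)\ \text{ for even }k .$$

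## 3 Parameter estimation from finitely many averages

We first reduce the problem to the choice of a linear space. Call $f$ symmetric if $f(u,v)=f(v,u)$. For a finite-dimensional space $\mathcal F\subset L^2$ of symmetric functions, put
$$J_{\mathcal F}(\lambda)=\sup_{f\in\mathcal F}\frac{D(f)^2}{\sigma_\lambda^2(f)},\qquad\text{with }0/0=0.$$
Let $R_\lambda f(u)=\int f(u,v)c_\lambda(u,v)\,dv-\mathbb E_\lambda f$.

**Proposition 3.1.** *For symmetric $f$ and $\lambda_-\le\lambda\le\lambda_+$,*
$$\sigma_\lambda^2(f)=\operatorname{Var}_\lambda f+Q_\lambda(R_\lambda f),\qquad Q_\lambda(R)=2\|R\|^2+\frac{2\lambda}{1-\lambda}\langle R,\varphi\rangle^2, \tag{4}$$
*and $\operatorname{Var}_\lambda f\le\sigma^2_\lambda(f)\le C\operatorname{Var}_\lambda f$. Moreover, for $\lambda\in\Lambda^\circ$ and intervals $\Lambda\subset\Lambda^\circ$,*
$$I(\lambda)-J_{\mathcal F}(\lambda)=\min_{f\in\mathcal F}\sigma_\lambda^2(s_\lambda-f),\qquad \mathcal E_m(\Lambda)=\sup_{\dim\mathcal F\le m}\ \inf_{\lambda\in\Lambda}\frac{J_{\mathcal F}(\lambda)}{I(\lambda)}. \tag{5}$$

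The variance $1/J_{\mathcal F}$ is reached in closed form by optimal weighting. Take a basis $f_j$ of $\mathcal F$ modulo constants, with $\iint f_j=0$. Assume that $\mathbf d=(D(f_j))_j$ is not zero, and let $\Sigma_\lambda$ be the matrix of the quadratic form (4). The estimator is
$$\frac{\mathbf d'\Sigma_{\tilde\lambda}^{-1}\bar{\mathbf f}}{\mathbf d'\Sigma_{\tilde\lambda}^{-1}\mathbf d}, \tag{6}$$
where $\bar{\mathbf f}=(\bar f_j)_j$, and $\tilde\lambda$ is $\mathbf d'\bar{\mathbf f}/|\mathbf d|^2$ truncated to $[\lambda_-,\lambda_+]$.

For trigonometric copulas, put $\Lambda_\delta=[-\frac12+\delta,\frac12-\delta]$ and $L=\log(1/\delta)$.

**Theorem 3.2.** *Let $\varphi$ be trigonometric, and let $\delta\to0$.*

*(a) For each fixed integer $r\ge1$,*
$$\mathcal E_{2r-1}(\Lambda_\delta)\sim\left(\frac{\pi}{(2\sqrt6-1)L}\right)^{1/r},\qquad \mathcal E_{2r}(\Lambda_\delta)\sim\left(\frac{\log L}{rL}\right)^{1/r}.$$
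*In particular, $\mathcal E_m(\Lambda^\circ)=0$ for every $m$.*

*(b) For each fixed $\varepsilon\in(0,1)$,*
$$\min\{m:\mathcal E_m(\Lambda_\delta)\ge\varepsilon\}\sim\frac{2\log\log(1/\delta)}{\log(1/\varepsilon)} .$$

One may also average square integrable functions of blocks $(U_{i-\ell},\dots,U_i)$, with $\ell\ge1$ fixed. Moment estimators and their efficiency are then defined as before.

**Theorem 3.3.** *Let $\varphi$ be trigonometric, and consider $m$-moment estimators based on blocks of $\ell+1$ observations.*

*(a) Every such estimator on $\Lambda^\circ$ has efficiency $O(1/L)$ at $\lambda=\pm(\frac12-\delta)$ as $\delta\to0$. The implied constant depends on the estimator.*

*(b) For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,\delta_\varepsilon>0$ such that, for $\delta<\delta_\varepsilon$, efficiency at least $\varepsilon$ throughout $\Lambda_\delta$ requires $m\ell\ge c_\varepsilon\log\log(1/\delta)$.*

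Under (H) the information is bounded, and full efficiency can be approached on the whole range.

**Theorem 3.4.** *Assume (H), and define $\beta$ by $1/\beta=1/\beta_++1/\beta_-$. For all $m\ge1$,*
$$c\,e^{-2\pi\sqrt{\beta m}}\le1-\mathcal E_m(\Lambda^\circ)\le C\,e^{-2\pi\sqrt{\beta m}}.$$
*This order is attained by the estimator (6) built from the scores at $m$ fixed parameter values.*

Now consider a family $1+\sum_{k\le s}\lambda_k\varphi_k(u)\varphi_k(v)$, with continuous, centered, orthonormal $\varphi_k$ and $\varphi_1=\varphi$. Let $\mathcal I$ be its information matrix. An $m$-moment estimator of the parameter vector is defined as in Section 1.1, with $\psi$ taking values in $\mathbb R^s$.

**Corollary 3.5.** *Suppose that the asymptotic covariance matrix $\Gamma$ of such an estimator satisfies $\varepsilon\Gamma\preceq\mathcal I^{-1}$ at all points $(\lambda,0,\dots,0)$ with $\lambda\in\Lambda$. Then $\varepsilon\le\mathcal E_m(\Lambda)$.*

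### 3.1 Applications to some examples

1. *Sine and sine-cosine copulas.* With one term, the estimator of Longla and Hamadou has asymptotic variance $1$. By (3), its smallest efficiency on $\Lambda_\delta$ is equivalent to $\pi/(4L)$. The best single average improves this only by the factor $4/(2\sqrt6-1)\approx1.026$. A second average gains a factor of order $\log L$, and a third raises the guarantee to order $L^{-1/2}$. By Corollary 3.5, no moment estimator has covariance within a constant factor of that of the MLE throughout their two-parameter sine family, or throughout their four-parameter sine-cosine family.

2. *FGM copulas.* Their estimator has asymptotic variance $1+3\lambda^2/5$, and $I(\lambda)\to9(\pi^2/8-1)$ as $|\lambda|\to1/3$. Its efficiency therefore falls to about $0.446$. With $m$ averages, the smallest worst-case loss is $\asymp e^{-\pi\sqrt{2m}}$. Equivalently, a loss of at most $\eta$ takes $\log^2(1/\eta)/(2\pi^2)+O(\log(1/\eta))$ averages as $\eta\to0$. The lower bound on the loss also holds in their two-parameter Legendre family.

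3. *One-term Legendre copulas of degree $k$.* The smallest worst-case loss is $\asymp e^{-\pi\sqrt{2m}}$ for odd $k$, and $\asymp e^{-2\pi\sqrt{m/3}}$ for even $k$.

## 4 Conclusions and remarks

In the families studied here, the efficiency that fixed averages can guarantee depends on how the extreme copula densities vanish. For Legendre copulas, the loss decreases root-exponentially in the number of averages. For trigonometric copulas, every fixed list of averages has efficiency tending to zero at the ends of the range. Among single averages, however, the estimator of Longla and Hamadou is asymptotically within three percent of the best guarantee.

The sample size tends to infinity first in all our statements. The bounds do not cover procedures that choose the averaged function from the data, such as a Newton step from $\hat\lambda_k$. We have not determined the constant in Theorem 3.4. For families with several parameters, we have proved upper bounds on efficiency only.

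## 5 Appendix of proofs

### 5.1 Proofs of Proposition 3.1 and Corollary 3.5

Let $f$ be symmetric and put $R=R_\lambda f$. By reversibility, the covariance of $f(U_0,U_1)$ and $f(U_j,U_{j+1})$ is $\mathbb E[R(U_1)R(U_j)]$. This equals $\|R\|^2$ for $j=1$, and $\lambda^{j-1}\langle R,\varphi\rangle^2$ for $j\ge2$. Summing gives (4). The comparison with the variance follows from $-1<\lambda/(1-\lambda)\le C$ and $\|R\|^2\le\operatorname{Var}_\lambda f$.

We have $R_\lambda s_\lambda=0$ and $\operatorname{Cov}_\lambda(f,s_\lambda)=D(f)$. Hence
$$\sigma_\lambda^2(s_\lambda-f)=I(\lambda)-2D(f)+\sigma_\lambda^2(f).$$
Minimizing over $\mathcal F$ gives the first identity in (5).

For a general $f$, reversibility shows that the averages of $f(u,v)$ and $f(v,u)$ have the same law. So symmetrizing $f$ preserves $D(f)$ and does not increase $\sigma_\lambda^2(f)$. An $m$-moment estimator therefore has asymptotic variance at least $1/J_{\mathcal F}$, where $\mathcal F$ is spanned by its symmetrized functions.

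Conversely, at $\bar{\mathbf f}=\lambda\mathbf d$ the ratio (6) equals $\lambda$ for every value of $\tilde\lambda$. Its gradient there is $\Sigma_\lambda^{-1}\mathbf d/(\mathbf d'\Sigma_\lambda^{-1}\mathbf d)$. Its asymptotic variance is thus $1/(\mathbf d'\Sigma_\lambda^{-1}\mathbf d)=1/J_{\mathcal F}(\lambda)$. This proves the second identity.

For the corollary, let $\varepsilon>0$ and fix a point $(\lambda,0,\dots,0)$. Let $b$ be the first column of $\mathcal I$, and put $f=\sum_j(b'\partial_j\psi)f_j$. Then
$$D(f)=b_1=I(\lambda),\qquad \sigma_\lambda^2(f)=b'\Gamma b\le I(\lambda)/\varepsilon .$$
The span $\mathcal F$ of the symmetrized $f_j$ therefore satisfies $J_{\mathcal F}\ge\varepsilon I$ on $\Lambda$. $\square$

### 5.2 Proof of Theorem 3.2

In this proof we take $L=\log((1-\delta)/\delta)$, which does not change the assertions. Then $\Lambda_\delta$ is the set $|x|\le L$. Subscripts $\pm$ refer to $\lambda=\pm1/2$. Put
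$$\sigma_*^2=\frac{2\sqrt6-1}4,\qquad \kappa=\frac{\pi}{4\sigma_*^2}=\frac\pi{2\sqrt6-1}.$$

**Lemma 1.** *Every symmetric $f$ satisfies $\max\{\sigma_+^2(f),\sigma_-^2(f)\}\ge\sigma_*^2D(f)^2$. There is a bounded symmetric $f_*$ with $D(f_*)=1$ and $\sigma_\pm^2(f_*)=\sigma_*^2$.*

*Proof.* We may assume that $D(f)=1$ and $\iint f=0$. Put $g_0(u)=\int f(u,v)\,dv$ and $g(u)=\int f(u,v)\varphi(v)\,dv$. Then
$$\langle g,\varphi\rangle=1,\qquad R_\pm f=g_0\pm\tfrac12(\varphi g-1).$$
The orthogonal projection of $f$ on the functions of the form $a(u)\varphi(v)+\varphi(u)b(v)$ is
$$f_g(u,v)=g(u)\varphi(v)+\varphi(u)g(v)-\varphi(u)\varphi(v).$$
It has $\|f_g\|^2=2\|g\|^2-1$. Therefore
$$\tfrac12(\operatorname{Var}_+f+\operatorname{Var}_-f)=\|f\|^2-\tfrac14\ge2\|g\|^2-\tfrac54 .$$

There is a measure-preserving involution of $[0,1]$ that changes the sign of $\varphi$. For the cosine, reflect each interval $(j/k,(j+1)/k)$. For the sine, use $u\mapsto1-u$. Let $g_1$ be the odd part of $g$ under this involution, so that $\langle g_1,\varphi\rangle=1$.

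Since $\varphi$ is odd, $Q_\pm(R)$ is at least twice the squared norm of the even part of $R$. The parallelogram law gives
$$\tfrac12\big(Q_+(R_+f)+Q_-(R_-f)\big)\ge\tfrac12\|\varphi g_1-1\|^2=\tfrac12\|\varphi g_1\|^2-\tfrac12 .$$
Add the two bounds and apply the Cauchy-Schwarz inequality:
$$\frac{\sigma_+^2(f)+\sigma_-^2(f)}2\ge\frac12\int g_1^2(4+\varphi^2)-\frac74\ge\frac12\left(\int\frac{\varphi^2}{4+\varphi^2}\right)^{-1}-\frac74 .$$
The last integral is $1-\sqrt{2/3}=1/(3+\sqrt6)$, so the right side is $\sigma_*^2$.

All these inequalities are equalities for $f_*=f_g$ with $g=(3+\sqrt6)\varphi/(4+\varphi^2)$. This function is odd in each variable, so (4) gives $\sigma_+^2(f_*)=\sigma_-^2(f_*)$. $\square$

**The nodes of a space.** Let $\mathcal F$ have dimension $m$ modulo constants. For upper bounds this is no restriction, because enlarging $\mathcal F$ cannot decrease $J=J_{\mathcal F}$.

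The forms $V_\pm(f)=\operatorname{Var}_\pm f$ are positive definite modulo constants. Choose a basis $f_1,\dots,f_m$ that is orthogonal for both. Define the *nodes* and *weights*
$$x_j=\log\frac{V_-(f_j)}{V_+(f_j)},\qquad \omega_j=\frac{D(f_j)^2}{V_+(f_j)} .$$
Put $V_x=pV_++qV_-$. By (1), $\operatorname{Var}_xf=V_x(f)+pqD(f)^2$. Hence
$$J(x)\le S(x):=\sup_{f\in\mathcal F}\frac{D(f)^2}{V_x(f)}=\sum_jS_j(x),\qquad S_j(x)=\frac{D(f_j)^2}{V_x(f_j)}=\omega_j\frac{1+e^{-x}}{1+e^{x_j-x}} .$$

The Cauchy-Schwarz inequality gives $D(f)^2\le I(x)\operatorname{Var}_xf$. Thus $S\le I/(1-pqI)$ for large $x$. Take $x=t+\sqrt t$ and use (3). We obtain, uniformly in $\mathcal F$ and $m$,
$$\sum_{x_j\le t}\omega_j\le\Big(\frac4\pi+o(1)\Big)t\qquad(t\to\infty). \tag{7}$$
In particular, this sum is at most $Ct$ for $t\ge1$. Grouping the nodes in unit intervals gives $\sum_{x_j>t}S_j(x)\le Cte^{x-t}$ for $x\ge0$ and $t\ge1$.

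Exchanging $+$ and $-$ changes the signs of $x$ and of the nodes, so the mirror estimate holds too. Also, $S_j(x)\le S_j(0)$ when $x$ and $x_j$ have opposite signs. Consequently
$$\sum_{|x_j|>t}S_j(x)\le Cte^{|x|-t}\qquad(t\ge1,\ x\in\mathbb R). \tag{8}$$

**Lemma 2.** *For each $\gamma>1$ there is a number $t_0$, depending only on $\gamma$, with the following property. Suppose that $J\ge\varepsilon I$ on $[-L,L]$, where $0<\varepsilon\le1$. If $t\ge t_0$ and $t':=\gamma t/\varepsilon\le L$, then each of the intervals $(t,t']$ and $[-t',-t)$ contains a node.*

*Proof.* Suppose that $(t,t']$ contains no node, and take $x=t'/\sqrt\gamma$. By (7) and (8), $J(x)\le(4/\pi+o(1))t$. By (3), $\varepsilon I(x)=(4/\pi+o(1))\sqrt\gamma\,t$. Both error terms tend to zero as $t\to\infty$, uniformly in $\mathcal F$ and $\varepsilon$. This is a contradiction for large $t$. The negative side is treated in the same way. $\square$

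**Upper bound for $m=2r$.** Fix $\gamma>1$. Write $h=\log(1/\varepsilon)$, and define $\varepsilon$ by $L=\gamma^{r+1}h\varepsilon^{-r}$. Then
$$\varepsilon\sim\gamma^{1+1/r}\big(\log L/(rL)\big)^{1/r}.$$
Suppose that $J\ge\varepsilon I$ on $[-L,L]$. Apply Lemma 2 with $t=\gamma h(\gamma/\varepsilon)^i$ for $0\le i<r$. This locates all $2r$ nodes, and they satisfy $|x_j|>\gamma h$. Now (8) gives
$$\varepsilon\le J(0)\le C\gamma h\,\varepsilon^\gamma ,$$
which is false for large $L$. Thus $\mathcal E_{2r}(\Lambda_\delta)\le\varepsilon$ for large $L$. Let $\gamma\downarrow1$.

**Upper bound for $m=2r-1$.** Fix $\gamma>1$. Define $\varepsilon$ by $L=\gamma^{r+1}\kappa\varepsilon^{-r}$, and put $t=\gamma^2\kappa/\varepsilon$. Suppose that, for arbitrarily large $L$, some space has $J\ge\varepsilon I$ on $[-L,L]$.

Apply Lemma 2 at the points $t(\gamma/\varepsilon)^i$, $0\le i<r-1$. It provides $2r-2$ nodes outside $[-t,t]$. Number the basis so that $|x_j|>t$ for $j\ge2$. By Lemma 1, one of the two numbers $\sigma_\pm^2(f_1)$ is at least $\sigma_*^2D(f_1)^2$. Assume that it is $\sigma_+^2(f_1)$, and work at $x=t/\gamma$. The other case is treated in the same way at $-x$.

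We claim that
$$\|R_+f_j\|^2=o(V_x(f_j))\qquad(j\ge2). \tag{9}$$
If $x_j>t$, this follows from $\|R_+f_j\|^2\le V_+(f_j)\le2e^{x-t}V_x(f_j)$.

If $x_j<-t$, put $\eta=e^{x_j}$ and center $f_j$ so that $\mathbb E_-f_j=0$. For large $t$, (8) gives $S_j(0)\le1$, so $D(f_j)^2\le V_+(f_j)$. Hence
$$\|f_j\|^2=\tfrac12\big(V_+(f_j)+V_-(f_j)+D(f_j)^2\big)\le2V_+(f_j).$$
By (2), $\int dv/(c_-(u,v)+\eta)\le(2\eta)^{-1/2}$ for every $u$. Since $c_+\le2$, the Cauchy-Schwarz inequality in $v$ gives
$$\|R_+f_j\|^2\le\frac4{\sqrt{2\eta}}\iint f_j^2(c_-+\eta)\le9\sqrt\eta\,V_+(f_j)\le18\sqrt\eta\,V_x(f_j).$$
This proves (9).

Let $f=\sum a_jf_j$. We have $R_xf=R_+f+q(R_-f-R_+f)$, and the last term has squared norm at most $CqV_x(f)$. Together with (9), this shows that
$$\|R_xf-a_1R_+f_1\|^2=o(V_x(f)),$$
uniformly in $f$. Also, $\|a_1R_+f_1\|^2\le2V_x(f)$ and $Q_x\to Q_+$. Formula (4) now yields
$$\sigma_x^2(f)\ge(1-o(1))V_x(f)+a_1^2Q_+(R_+f_1)\ge(1-o(1))\Big[a_1^2\sigma_+^2(f_1)+\sum_{j\ge2}a_j^2V_x(f_j)\Big].$$
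By the Cauchy-Schwarz inequality and (8),
$$J(x)\le(1+o(1))\Big[\sigma_*^{-2}+\sum_{j\ge2}S_j(x)\Big]=\sigma_*^{-2}+o(1).$$
But (3) gives $\varepsilon I(x)\to4\gamma\kappa/\pi=\gamma\sigma_*^{-2}$, which is a contradiction. So $\mathcal E_{2r-1}(\Lambda_\delta)\le\varepsilon$ for large $L$. Let $\gamma\downarrow1$.

**Constructions for (a).** Suppose that $\mathcal F$ contains the score $s_t$, where $t\ge0$. Note that $D(s_t)=I(t)$, and let $p_t,q_t$ be the weights in (1) at $t$.

For $x\ge t$ we have $c_x\le c_t/p_t$, so $\operatorname{Var}_xs_t\le I(t)/p_t$. The two values of $\lambda$ differ by at most $q_t$, and $c_t\ge2q_t$. Hence
$$\Big|\int s_tc_x\,dv\Big|\le q_t\int Y^2/c_t\,dv\le2 .$$
Thus $\sigma_x^2(s_t)\le I(t)/p_t+C$. For $0\le x\le t$ we have $c_x\le e^tc_t$, and so $\sigma_x^2(s_t)\le Ce^tI(t)$. It follows that, as $t\to\infty$,
$$J(x)\ge(1-o(1))I(t)\quad\text{for all }x\ge t,\qquad J(x)\ge ce^{-t}I(x)\quad\text{for }0\le x\le t. \tag{10}$$
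The score $s_{-t}$ gives the same bounds on the negative side.

For $m=2r$, define $\varepsilon$ by $L=(h-\sqrt h)\varepsilon^{-r}$, where $h=\log(1/\varepsilon)$. Put $t_i=(h-\sqrt h)\varepsilon^{1-i}$, and use the scores at $\pm t_1,\dots,\pm t_r$. By (10) and (3), $J/I\ge(1-o(1))\varepsilon$ on each set $t_i\le|x|\le t_{i+1}$, and $t_{r+1}=L$. On $|x|\le t_1$ we have $J/I\ge ce^{\sqrt h}\varepsilon$. Finally, $\varepsilon\sim(\log L/(rL))^{1/r}$.

For $m=2r-1$, put $\varepsilon=(\kappa/L)^{1/r}$ and $t_i=\kappa\varepsilon^{-i}$. Use $f_*$ and the scores at $\pm t_1,\dots,\pm t_{r-1}$. The set $t_1\le|x|\le t_r=L$ is covered by (10) as before. The continuous function $\sigma_x^2(f_*)I(x)$ is equivalent to $|x|/\kappa$ at infinity. Its maximum on $|x|\le t_1$ is therefore $(1+o(1))/\varepsilon$. So $J/I\ge(1-o(1))\varepsilon$ on $[-L,L]$, which proves (a).

**Proof of (b).** Suppose that $\mathcal E_m(\Lambda_\delta)\ge\varepsilon$, and let $0<\varepsilon'<\varepsilon$. Some space of dimension $m$ has $J\ge\varepsilon'I$ on $[-L,L]$. Lemma 2 gives
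$$m\ge2\left\lfloor\frac{\log(L/t_0)}{\log(\gamma/\varepsilon')}\right\rfloor .$$
Letting $L\to\infty$, then $\gamma\downarrow1$ and $\varepsilon'\uparrow\varepsilon$, gives the lower bound on $m$.

Conversely, let $\varepsilon<\varepsilon'<1$. For a large fixed $t_1$, take the scores at those points $\pm t_1(\varepsilon')^{-i}$, $i\ge0$, that lie in $[-L,L]$. By (10) and (3), they give $J\ge\varepsilon I$ on $t_1\le|x|\le L$. The efficiency obtained from a single score $s_t$ is continuous in $x$ and equals $1$ at $x=t$. So a fixed finite number of further scores covers $[-t_1,t_1]$. The total number of functions is $2\log L/\log(1/\varepsilon')+O(1)$. Let $\varepsilon'\downarrow\varepsilon$. $\square$

### 5.3 Proof of Theorem 3.3

Let $\mu(\lambda)$ be the mean vector of the $m$ averages, $\dot\mu$ its derivative, and $\Sigma(\lambda)$ their asymptotic covariance matrix. The entries of $\mu$ are polynomials of degree at most $\ell$. Covariances of block functions at lags $j\le\ell$ are polynomials of degree at most $2\ell$. At a lag $j>\ell$, the covariance of block functions $f$ and $g$ is
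$$\lambda^{j-\ell}\,\mathbb E_\lambda[f(U_0,\dots,U_\ell)\varphi(U_\ell)]\;\mathbb E_\lambda[\varphi(U_0)g(U_0,\dots,U_\ell)].$$
Hence the entries of $(1-\lambda)\Sigma$ are polynomials of degree at most $2\ell+1$.

Put $J=\sup_a(a'\dot\mu)^2/(a'\Sigma a)$. The efficiency of the estimator is at most $J/I$. The sample has Fisher information $nI$, so the Cramér-Rao inequality gives $(a'\dot\mu)^2\le I\,a'\Sigma a$. Thus $J\le I$, and $\dot\mu$ is orthogonal to the kernel of $\Sigma$.

Let $A$ index a largest principal minor of $\Sigma$ that is not identically zero. Outside a finite set, $J=\dot\mu_A'\Sigma_A^{-1}\dot\mu_A$. This is a rational function of $q=\frac12-\lambda$, and we identify $J$ with it. It has $d\le2m(2\ell+1)$ zeros and poles $z_1,\dots,z_d\in\mathbb C$, counted with multiplicity.

By (3), $I$ grows only logarithmically at $\lambda=\pm1/2$. So $J$ has no pole at these points and is bounded near them. This proves (a).

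For (b), assume that $\varepsilon I\le J\le I$ on $\Lambda_\delta$. We may also assume that $d\le\log L$. We claim that, for large $L$, every interval $(t,5t/\varepsilon)\subset[\sqrt L,L]$ contains one of the numbers $\log(1/|z_i|)$.

Suppose not, and write $q=e^{-y}$ with $y_1:=2t\le y\le y_2:=5t/(2\varepsilon)$. Each $\log|q-z_i|$ then equals either $\log|z_i|$ or $-y$, up to $O(e^{-t})$. So $\log J=a+jy+o(1)$ on this interval, for a real number $a$ and an integer $j$. The ratio of the values of $J$ at $y_2$ and $y_1$ is therefore either $1+o(1)$ or outside $[e^{-t/3},e^{t/3}]$.

On the other hand, (3) and $\varepsilon I\le J\le I$ place this ratio between $5/4-o(1)$ and $2/\varepsilon^2$. This contradiction proves the claim. Counting disjoint intervals gives
$$6m\ell\ge d\ge\frac{\log L}{2\log(5/\varepsilon)}-1.\qquad\square$$

### 5.4 Proof of Theorem 3.4

Put $\tau=\log(c_-/c_+)$, which is a decreasing function of $Y$. Define
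$$k_x(\tau)=\frac1{1+e^{\tau-x}},\qquad W(\tau)=\begin{cases}e^{-\beta_+\tau},&\tau\ge0,\\ e^{\beta_-\tau},&\tau\le0.\end{cases}$$
Since $k_x=pc_+/c_x$, we have
$$s_x=\frac{k_x(\tau)-p}{(\lambda_+-\lambda_-)pq},\qquad pq\asymp e^{-|x|}. \tag{11}$$
Since $c_++c_-\asymp1$, we have $c_\pm\asymp(1+e^{\pm\tau})^{-1}$. Therefore
$$c\,e^{-|\tau|}\le c_x\le Ce^{-|x|}e^{|\tau-x|}. \tag{12}$$
By (H), the density $\rho$ of $\tau$ under Lebesgue measure satisfies
$$\rho(t)\ge c\,e^{-|t|}W(t),\qquad\int_t^{t+1}\rho\le Ce^{-|t|}W(t). \tag{13}$$
In particular $I\asymp1$ on $\Lambda^\circ$. So it is enough to estimate the smallest possible value of $\sup_{\Lambda^\circ}(I-J_{\mathcal F})$.

**Lower bound on the loss.** Let $\dim\mathcal F\le m$, and suppose that $I-J_{\mathcal F}\le\eta^2$ on $\Lambda^\circ$, with $\eta>0$. By Proposition 3.1, for each $x$ some $f\in\mathcal F+\mathbb R$ satisfies $\iint(s_x-f)^2c_x\le\eta^2$.

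Replace $f$ by its conditional expectation given $\tau$ under Lebesgue measure. This operation is linear and does not depend on $x$. It does not increase the integral, because $s_x$ and $c_x$ are functions of $\tau$.

Introduce the entire function
$$\Omega(\zeta)=e^{(1+\beta_+/2)\zeta}+e^{-(1+\beta_-/2)\zeta}.$$
On the real line, $\Omega(t)^{-2}\asymp e^{-2|t|}W(t)$. Work in the complex Hilbert space $\mathcal H=L^2(\mathbb R,\Omega^{-2}dt)$. By (11), (12) and (13), there is a subspace $\mathcal G\subset\mathcal H$ of dimension at most $m+1$ such that
$$\operatorname{dist}(k_x,\mathcal G)\le C\eta e^{-|x|}\qquad(x\in\mathbb R). \tag{14}$$

For $y,\xi\in\mathbb R$, consider the unit vector of $\mathcal H$ given by
$$G_{y,\xi}(\zeta)=\pi^{-1/4}\,\Omega(\zeta)\exp\big(i\xi\zeta-(\zeta-y)^2/2\big).$$
For real $t$, integrate $G_{y,\xi}(\zeta)/(1-e^{t-\zeta})$ around the strip $|\operatorname{Im}\zeta|\le\pi$. The only pole is at $\zeta=t$, so
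$$G_{y,\xi}(t)=\frac1{2\pi i}\int_{\mathbb R}\big[G_{y,\xi}(x-i\pi)-G_{y,\xi}(x+i\pi)\big]k_x(t)\,dx .$$
The bracket is at most $Ce^{\pi|\xi|}\Omega(x)e^{-(x-y)^2/2}$ in absolute value, and the $k_x$ are bounded in $\mathcal H$. So the integral converges in $\mathcal H$, and (14) gives
$$\operatorname{dist}(G_{y,\xi},\mathcal G)^2\le C_1\eta^2e^{2\pi|\xi|}/W(y), \tag{15}$$
where $C_1$ depends only on $\varphi$.

Plancherel's theorem gives $\iint|\langle g,G_{y,\xi}\rangle_{\mathcal H}|^2\,dy\,d\xi=2\pi\|g\|_{\mathcal H}^2$ for each $g\in\mathcal H$. Sum this over an orthonormal basis of $\mathcal G$, and use (15):
$$2\pi(m+1)\ge\iint\big(1-C_1\eta^2e^{2\pi|\xi|}/W(y)\big)_+\,dy\,d\xi .$$
Write $C_1\eta^2=e^{-A}$. We may assume that $A>0$. For $a>0$, the set $\{(y,\xi):2\pi|\xi|-\log W(y)\le a\}$ is a kite with diagonals $a/\pi$ and $a/\beta$. Its area is $a^2/(2\pi\beta)$. Therefore
$$2\pi(m+1)\ge\int_0^A(1-e^{a-A})\frac{a\,da}{\pi\beta}\ge\frac{A^2-2A}{2\pi\beta}.$$
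Thus $A\le2\pi\sqrt{\beta m}+C$, that is, $\eta^2\ge ce^{-2\pi\sqrt{\beta m}}$.

**Upper bound on the loss.** We use the following published result (Ganelius (1976); see also Jang and Haber (2001)).

> For each $r>0$ there is a constant $C_r$ such that, for each integer $\nu\ge1$, some $a_1,\dots,a_\nu\in(0,1]$ satisfy
> $$\max_{0\le b\le1}\ b^r\prod_{j=1}^\nu\left|\frac{b-a_j}{b+a_j}\right|\le C_re^{-\pi\sqrt{r\nu}}.$$

It is enough to treat large $m$. Fix an integer $N>2+\max(\beta_+,\beta_-)$, and put
$$\alpha=\tfrac12\min(\beta_+,\beta_-,2),\qquad X=\lceil2\pi\sqrt{\beta m}/\alpha\rceil .$$
We choose $m$ nodes $x_j$ and let $\mathcal F$ be spanned by the scores $s_{x_j}$. Write $b_j=e^{x_j/2}$ and
$$B(w)=\prod_j\frac{w-b_j}{w+b_j}.$$

First take as nodes the $4NX+1$ multiples of $1/(2N)$ in $[-X,X]$. This leaves $m'=m-O(\sqrt m)$ nodes. Put $\nu_\pm=\lfloor\beta m'/\beta_\pm\rfloor$. As further values of $b_j$, take the Ganelius points for $(r,\nu)=(\beta_-,\nu_-)$, and the reciprocals of those for $(\beta_+,\nu_+)$. Place any remaining nodes arbitrarily.

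Each factor of $B$ has modulus at most $1$ on $(0,\infty)$, and $\sqrt{\beta_\pm\nu_\pm}\ge\sqrt{\beta m}-C$. Hence
$$W(x)B(e^{x/2})^2\le Ce^{-2\pi\sqrt{\beta m}}\qquad(x\in\mathbb R). \tag{16}$$
The left side is continuous in the nodes, uniformly in $x$. After a slight move of the non-grid nodes, we may assume that all nodes are distinct.

*The range $|x|\le X$.* If $x$ is a node, the loss at $x$ is zero. Otherwise put $b=e^{x/2}$, and choose a set $T$ of $2N$ grid nodes within distance $1$ of $x$. Define
$$H(w)=\frac{B(b)}{B(w)}\Big(\frac wb\Big)^N\prod_{j\in T}\frac{b+b_j}{w+b_j},\qquad E(w)=\frac b2\left[\frac{H(w)}{b-w}+\frac{H(-w)}{b+w}\right].$$
The denominators $w+b_j$ cancel against zeros of $1/B$. So $H$ has only simple poles, located at the $b_j$. It is bounded at infinity, and $H(b)=1$.

It follows that $b^2/(b^2-w^2)-E(w)$ is an even real rational function that vanishes at infinity and has at most simple poles, located at the points $\pm b_j$. It is therefore a real linear combination of the functions $b_j^2/(b_j^2-w^2)$.

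Put $w=ie^{\tau/2}$. Then $b^2/(b^2-w^2)=k_x(\tau)$, so $E(w)$ is the error made in approximating $k_x$ by a combination of the $k_{x_j}$. On the imaginary axis, $|B(w)|=1$ and $|b\pm w|\ge b$. Since $b_j\asymp b$ for $j\in T$,
$$|E(w)|\le C|B(b)|\frac{(|w|/b)^N}{(1+|w|/b)^{2N}}\le C|B(b)|e^{-N|\tau-x|/2}.$$
Proposition 3.1 and (11), (12), (13) now give
$$I(x)-J_{\mathcal F}(x)\le Ce^{|x|}B(b)^2\int e^{-(N-1)|t-x|}\rho(t)\,dt\le CW(x)B(b)^2 .$$
The last step uses $N-1>1+\max(\beta_+,\beta_-)$. By (16), this has the required order.

*The range $x>X$.* The point $X$ is a node. The parameters corresponding to $x$ and $X$ differ by at most $Ce^{-X}$, so
$$|s_x-s_X|\le Ce^{-X}/(c_xc_X).$$
Also, $c_x\ge c_+/2$ and $c_X\ge c(c_++e^{-X})$. Therefore
$$I(x)-J_{\mathcal F}(x)\le C\iint\frac{e^{-2X}}{c_+(c_++e^{-X})^2}\le Ce^{-\alpha X}\iint c_+^{-1-\alpha}\le Ce^{-2\pi\sqrt{\beta m}}.$$
The last integral is finite by (H), because $\alpha<\beta_+$. The range $x<-X$ is treated in the same way. $\square$
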